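# Cardinal Welfare from Ordinal Choices: A Sharp Threshold in the Menu Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly how much unobserved utility a learner can guarantee when it sees only choices. In each round, a user from an unknown heterogeneous population is shown $m$ items with utilities in $[0,1]$ and picks one by the logit rule with inverse temperature $\beta$. The learner earns the utility of that item but never sees it. The largest fraction of the best arm's mean utility that can be guaranteed is

$$\alpha=\min\Big\{1,\ \frac{m(e^\beta-1)}{\beta(e^\beta+m-1)}\Big\}.$$

It is attained by an $m$-player version of the **Sparring** reduction to cardinal bandits, which does not need to know $\beta$. For pairs, $1/\alpha$ is the known distortion barrier of preference learning. The barrier disappears at a finite menu size: sublinear regret is possible if and only if $\beta\le\beta_m$, where $\beta_2=0$ and $m-1<\beta_m<m$ for $m\ge3$. In that regime the minimax regret on $K$ arms is $\Theta(\sqrt{KT}/\beta)$, and logarithmic gap-dependent regret is attainable, although no algorithm can identify the best arm.

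## 1 Introduction

An online system that offers alternatives wants its users to receive something of value. Usually it learns only which alternative they took. When users differ, this hides the strength of their preferences: a few enthusiasts can generate the same clicks as a mildly pleased majority. We ask how much utility is lost as a result.

Ailon, Karnin and Joachims (2014) formalized learning from choices as the **Utility-Based Dueling Bandits** problem. Two arms are displayed, each draws a random utility, and a link function turns the utilities into an observed choice. Their analysis concentrates on the linear link, under which the randomness of the utilities averages out. They leave open larger choice sets, other links with random utilities, and position effects. They also define a *choice-based* reward, the utility of the chosen item, and set it aside because bounds for the average displayed utility carry over to it.

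With the logit link, the choice-based reward turns out to be the one that can be learned. We display $m$ arms, with utilities $u=(u_1,\dots,u_m)\in[0,1]^m$, and slot $j$ is chosen with probability

$$p_j(u)=\frac{e^{\beta u_j}}{\sum_k e^{\beta u_k}}. \tag{1.1}$$

Utilities may be correlated through the identity of the user. The benchmark is that of Ailon et al., the largest mean utility $\mu^*$ of an arm.

**Main results.** Define

$$g(d)=\frac{m(e^d-1)}{e^d+m-1},\qquad \alpha=\min\{1,\ g(\beta)/\beta\},$$

and let $\beta_m$ be the largest solution of $g(d)=d$.

| $m$ | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
| $\beta_m$ | 0 | 2.149 | 3.593 | 4.801 | 5.903 | 9.995 |

We give each slot to an adversarial bandit algorithm and reward it when its slot is chosen. This earns $\alpha\mu^*$ per round, up to the regrets of these algorithms (Section 3). No algorithm guarantees a larger fraction (Section 5). At $\beta=4.5$, for example, the optimal guarantee is about 43% with two slots and 100% with five.

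The threshold is sharp for every number $K\ge2$ of arms. If $\beta>\beta_m$, the minimax regret is linear in $T$. If $\beta\le\beta_m$, it is $\Theta(\sqrt{KT}/\beta)$ with absolute constants (Section 4). In the latter case Sparring also has logarithmic regret in terms of the true utility gaps, even though the feedback does not determine the signs of the differences between the means.

Appendix E extends the no-regret guarantee to unknown position bias and to other links, including the probit. It also shows that menus of size nearly linear in $\beta$ remain necessary when full rankings are observed.

**Contributions in relation to previous work.** The closest result is due to Gölz, Haghtalab and Yang (2025). With one logit comparison per user and a single output, they show that the optimal distortion (best utility divided by achieved utility) is $\frac\beta2\cdot\frac{1+e^{-\beta}}{1-e^{-\beta}}$. This is our $1/\alpha$ at $m=2$, so letting the user keep the winner of a duel does not improve the worst case. Letting the user choose from a larger menu can remove the loss entirely. Our lower bound starts from their instance with rare enthusiasts, and adds an argument that defeats menus with repeated arms. Echenique et al. (2026) avoid the barrier by observing response times, whereas we observe one choice per user.

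Cai and Zheng (2026) study the multi-player game that our algorithms play. They show that $m-1$ samples from its symmetric equilibrium beat any single alternative with probability at least $1-1/m$, as stable lotteries do (Cheng et al., 2020). That guarantee concerns win rates, while ours concerns utility. Caragiannis et al. (2017) and Ebadian et al. (2022) obtain approximate welfare guarantees from noiseless rankings, for committees and by way of stable lotteries, respectively.

Sparring has been analyzed for the linear link by Zimmert and Seldin (2021), and for preference-based regret by Dudík et al. (2015) and Saha and Gaillard (2022). Filling many slots from one learner is an idea of Sui et al. (2017). Bhaskara et al. (2023) compare the best of several probed arms with the best single arm, using cardinal feedback. Our reduction has the form of a smoothness argument (Roughgarden, 2015). Yao et al. (2023) use such an argument to obtain approximate welfare when content creators compete for logit users and are paid according to user utility. Our players are paid only in clicks.

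## 2 Definitions

Let $X$ be the set of arms, and write $K=|X|\ge2$ when it is finite. A *user* is a family $\theta=(\theta_x)_{x\in X}$ of distributions on $[0,1]$. Arm $x$ is *sure* for the user if $\theta_x$ is a point mass. A *population* is a distribution over users.

Fix $m\ge2$ and $\beta>0$. Round $t$ proceeds as follows.

1. The learner displays a menu $(x_{t,1},\dots,x_{t,m})\in X^m$. Repetitions are allowed.
2. A fresh user $\theta$ is drawn from the population. Given $\theta$, the utilities $u_{t,j}\sim\theta_{x_{t,j}}$ are drawn independently.
3. A slot $b_t$ is drawn according to (1.1). The learner observes only $b_t$.

With a single user and $m=2$, this is the game of Ailon et al. with the logit link. With sure arms, it is the mixed logit model used by Gölz et al.

Let $\mu(x)$ be the population mean utility of $x$. Let $x^*$ be a maximizer, assumed to exist, and put $\mu^*=\mu(x^*)$ and $\Delta_x=\mu^*-\mu(x)$. The two rewards are $U_t^{\rm choice}=u_{t,b_t}$ and $U_t^{\rm av}=\frac1m\sum_ju_{t,j}$. Their expected regrets are

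$$R^{\rm choice}(T)=T\mu^*-\mathbb E\sum_{t\le T}U_t^{\rm choice},\qquad R^{\rm av}(T)=T\mu^*-\mathbb E\sum_{t\le T}U_t^{\rm av}.$$

The following facts about $g$ are proved in Appendix A. They show that $\alpha=1$ exactly when $\beta\le\beta_m$.

**Lemma 2.1.** *We have $g(d)\ge d$ if and only if $d\le\beta_m$. Also $\beta_2=0$, and $m-1<\beta_m<m$ for $m\ge3$. Finally, $g(d)\ge\min\{d,\alpha d\}$ for all $d\le\beta$.*

### 2.1 Adversarial MAB: A Short Review

Following Ailon et al., we treat a multi-armed bandit (MAB) algorithm as a Singleton Bandit Machine (SBM). Its operation *advance* returns an arm, and its operation *feedback* accepts a reward in $[0,1]$.

Suppose that arm $z$ has expected reward $w_t(z)$ in round $t$. The function $w_t$ may depend on the past and on an opponent's move, but not on the machine's current draw $x_t$. The regret against $z$ is

$${\rm Reg}(z)=\mathbb E\sum_{t\le T}\big(w_t(z)-w_t(x_t)\big).$$

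**Lemma 2.2** (Zimmert and Seldin, 2021; see Ito et al., 2025, Theorem 1). *There is an absolute constant $c_0$ such that Tsallis-INF, playing a finite matrix game with noisy rewards against an arbitrary opponent, satisfies for every arm $z$*

$${\rm Reg}(z)\le c_0\sum_{t\le T}\sum_{x\ne z}\sqrt{\Pr[x_t=x]/t}\ \le\ 2c_0\sqrt{KT}.$$

## 3 Strategy for Arbitrary $X$

The reduction makes the slots compete for the user's choice. For $m=2$ it is the original Sparring.

> **Algorithm 1 ($m$-Sparring).** Create independent SBMs $S_1,\dots,S_m$ over $X$. In each round $t$:
> 1. Set $x_{t,j}\leftarrow{\rm advance}(S_j)$ for every $j$.
> 2. Display the menu and observe $b_t$.
> 3. Call ${\rm feedback}(S_j,\mathbf 1\{b_t=j\})$ for every $j$.

For any algorithm, let $w_{t,j}(z)$ be the probability that a fresh user chooses slot $j$ when entry $j$ of the round-$t$ menu is replaced by $z$. Put

$${\rm Reg}_j(z)=\mathbb E\sum_{t\le T}\big(w_{t,j}(z)-w_{t,j}(x_{t,j})\big),\qquad\lambda=\frac{m}{(m-1)\beta}.$$

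In Algorithm 1, ${\rm Reg}_j$ is the ordinary adversarial regret of $S_j$.

**Theorem 3.1.** *For every population, horizon $T$ and arm $z$,*

$$\alpha T\mu(z)-\mathbb E\sum_{t\le T}U_t^{\rm choice}\le\lambda\sum_{j=1}^m{\rm Reg}_j(z).$$

*In particular, if $\beta\le\beta_m$, then $R^{\rm choice}(T)\le\lambda\sum_j{\rm Reg}_j(x^*)$.*

The proof is in Appendix A. For intuition, consider a challenger whose utility exceeds that of $m-1$ equal rivals by $d/\beta$. Its winning probability exceeds $1/m$ by a multiple of $g(d)$. For $m=2$ the function $g$ is odd, so it understates gains and losses alike, and a valuable challenger can look bad. For $m\ge3$ it is convex near zero and lies above its tangent all the way to $\beta_m$. Clicks then give an optimistic measure of the challenger's advantage. When the rivals are unequal, the user's own selection pays for the discrepancy.

The user's selection pays for more than this, and the surplus yields logarithmic regret.

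**Theorem 3.2.** *Let $X$ be finite, let $x^*$ be unique, and put $H=\sum_{x\ne x^*}1/\Delta_x$. If $\beta\le\beta_m$ and every SBM is Tsallis-INF, then*

$$R^{\rm choice}(T)=O\Big(\frac{m^2(\beta+2)}{\beta^2}\,H\,(1+\ln T)\Big),$$

*with an absolute implied constant.*

The proof is in Appendix B. The logit link in the experiments of Ailon et al. has $\beta=1$. With one extra slot we therefore recover their $O(H\ln T)$ rate for that link, for arbitrary populations. Neither transitivity nor a Condorcet winner is needed.

## 4 Minimax Strategy for Finite $X$

Adding the regrets of $m$ machines costs a factor that grows with $m$. To remove it, we let all slots share one distribution. The update is mirror descent with the square-root potential of Audibert and Bubeck (2009), applied to gains. Let

$$B(\pi,\pi')=\sum_x\frac{\big(\sqrt{\pi(x)}-\sqrt{\pi'(x)}\big)^2}{\sqrt{\pi'(x)}},$$

and let $\Pi_T$ be the set of distributions on $X$ whose entries are all at least $1/T$.

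> **Algorithm 2 (Shared Sparring).** Set $\eta=1/(2\sqrt T)$ and let $\pi_1$ be uniform. In each round $t$:
> 1. Display $m$ independent draws from $\pi_t$. Let $y_t$ be the arm in the chosen slot.
> 2. Define $\tilde\pi$ by $\tilde\pi(x)^{-1/2}=\pi_t(x)^{-1/2}-\eta\,\mathbf 1\{x=y_t\}/\pi_t(x)$.
> 3. Set $\pi_{t+1}=\arg\min_{\pi\in\Pi_T}B(\pi,\tilde\pi)$.

**Theorem 4.1.** *For all $m$ and $\beta$, and all $T\ge4K$, Algorithm 2 satisfies*

$$\mathbb E\sum_{t\le T}U_t^{\rm choice}\ge\alpha T\mu^*-22\sqrt{KT}/\beta.$$

*If $T\ge4K\max\{1,\beta^{-2}\}$, then every algorithm has $R^{\rm choice}(T)\ge\sqrt{KT}/(13\beta)$ on some population.*

The proof is in Appendix C. The two bounds match up to an absolute constant throughout the range $\beta\le\beta_m$.

## 5 Lower Bounds

We next show that neither the fraction $\alpha$ nor the threshold $\beta_m$ can be improved. Call populations *indistinguishable* if they give the same distribution of the chosen slot on every menu. Let ${\rm OPT}$ be the largest expected choice utility of a fixed menu.

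**Theorem 5.1.** *Fix $m\ge2$ and $\beta>0$, both known to the learner.*

*(a) For every $\varepsilon>0$ there is a finite family of indistinguishable populations, on finitely many arms and with $\mu^*>0$, with the following property. For every algorithm and every $T$, some member satisfies*

$$\frac1T\,\mathbb E\sum_{t\le T}U_t^{\rm choice}\le\min\Big\{\Big(\frac{g(\beta)}\beta+\varepsilon\Big)\mu^*,\ \Big(\frac{1-e^{-\beta}}\beta+\varepsilon\Big){\rm OPT}\Big\}.$$

*(b) If $\beta>\beta_m$, then for every $K\ge2$ there are two indistinguishable populations such that every algorithm has $R^{\rm choice}(T)=\Omega(T)$ on the worse of the two.*

*(c) For every $\beta$ and $K\ge2$ there are two indistinguishable populations with no best arm in common. Every algorithm has $R^{\rm av}(T)=\Omega(T)$ on the worse of the two.*

No fraction above one can be guaranteed, since all arms may have the same sure utility. Hence (a) shows that $\alpha$ is optimal. Part (c) shows that the user's final selection is essential to our upper bounds.

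The proof, in Appendix D, disguises an arm that pays a prize with small probability $q$ as a sure arm. The disguise is accurate to $O(q^2)$ on all menus at once. A convexity argument then makes it exact by changing an $O(q^2)$ fraction of the users.

## 6 Notes

**Best Menu as Benchmark:** By Theorem 5.1(a), sublinear regret against ${\rm OPT}$ is impossible for all $m$ and $\beta$. Since $p_j(u)\le e^\beta/(e^\beta+m-1)$, we always have

$${\rm OPT}\le\frac{me^\beta}{e^\beta+m-1}\,\mu^*.$$

For $\beta\ge\beta_m$ this reads $\alpha\mu^*\ge\frac{1-e^{-\beta}}\beta{\rm OPT}$. In that range Sparring is therefore also optimal against the best menu, and the optimal fraction is exactly $(1-e^{-\beta})/\beta$.

**Adversarial Setting:** Theorem 3.1 and the upper bound in Theorem 4.1 are proved round by round. They hold for any fixed sequence of users, with $T\mu(z)$ replaced by the sum of the users' mean utilities for $z$.

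**Constrained Policies:** Let $\Pi$ be a compact convex set of distributions on a finite $X$, such as a KL ball. Let $\pi$ be a symmetric equilibrium of the game in which each slot picks a member of $\Pi$ and is paid when chosen. An arm drawn from any $\pi'\in\Pi$ wins against $m-1$ draws from $\pi$ with probability at most $1/m$. By Theorem 3.1 with $T=1$, a menu of $m$ draws from $\pi$ has choice utility at least $\alpha\max_{\pi'\in\Pi}\mathbb E_{z\sim\pi'}\mu(z)$.

## 7 Future Work

Our exact lower bounds use heterogeneous users, menus of exactly $m$ slots, and independent utility draws for repeated arms. If smaller menus are allowed, or all arms are sure, or rankings are observed, then Theorems 3.1 and E.3 place the threshold between $\beta_m$ and $420\,m\ln m$. Closing this gap is open. So are the exact thresholds for a single-user population and for the probit link. Our reduction uses adversarial SBMs, and we do not address the conjecture of Ailon et al. about stochastic ones.

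## A Proof of Theorem 3.1

*Proof of Lemma 2.1.* We have $g(0)=0$ and $g'(d)=m^2e^d/(e^d+m-1)^2$. With $s=e^{d/2}$, the sign of $g'(d)-1$ is that of $(s-1)(m-1-s)$. So $g(d)-d$ decreases on $(-\infty,0]$, increases on $[0,2\ln(m-1)]$, and then decreases strictly to $-\infty$. This proves the first claim. It also gives $\beta_2=0$ and $\beta_m\ge2\ln(m-1)$.

Since $g<m$, we have $\beta_m<m$. The inequality $g(m-1)>m-1$ is equivalent to $e^{m-1}>m^2-m+1$. This holds at $m=3$ and follows for larger $m$ by induction.

For the last claim, only $\beta_m<d\le\beta$ remains. The function $g$ is concave on $[\ln(m-1),\infty)$, and $g(d)-\alpha d$ is nonnegative at both $\beta_m$ and $\beta$. It is therefore nonnegative between them. ∎

For $u\in[0,1]^m$, define

$$C(u)=\sum_jp_j(u)u_j,\qquad L(u)=\frac1\beta\ln\Big(\frac1m\sum_je^{\beta u_j}\Big)\in[0,1].$$

Write $(v,u_{-j})$ for $u$ with entry $j$ replaced by $v$.

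**Lemma A.1.** *For all $u\in[0,1]^m$ and $v\in[0,1]$, we have $L(u)\le C(u)$ and*

$$\alpha v-L(u)\le\lambda\Big(\sum_jp_j(v,u_{-j})-1\Big).$$

*Proof.* Write $p_j=p_j(u)$. Then $\beta(C-L)=\ln m+\sum_jp_j\ln p_j\ge0$.

Let $d=\beta(v-L)\le\beta$ and $r=e^{\beta v}/\sum_ke^{\beta u_k}=e^d/m$. The map $p\mapsto r/(r+1-p)$ is convex, so

$$\sum_jp_j(v,u_{-j})=\sum_j\frac r{r+1-p_j}\ge\frac{mr}{r+1-1/m}=1+\frac{m-1}m\,g(d).$$

The right side of the claimed inequality is thus at least $g(d)/\beta$. By Lemma 2.1, this is at least $\min\{v-L,\ \alpha(v-L)\}\ge\alpha v-L$. ∎

To prove the theorem, condition on the menu of round $t$. Draw the user $\theta$ and the utility vector $u_t$. Draw also $v\sim\theta_z$, independently of $u_t$ given $\theta$. Then

$$\mathbb Ev=\mu(z),\qquad\mathbb E\,p_j(v,u_{t,-j})=w_{t,j}(z),\qquad\sum_jw_{t,j}(x_{t,j})=1.$$

Taking expectations in Lemma A.1 and summing over $t$ gives

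$$\alpha T\mu(z)-\mathbb E\sum_tL(u_t)\le\lambda\sum_j{\rm Reg}_j(z). \tag{A.1}$$

Finally, $\mathbb EL(u_t)\le\mathbb EC(u_t)=\mathbb EU_t^{\rm choice}$. ∎

## B Proof of Theorem 3.2

Put $\gamma=1/(\beta+2)$, and let $\bar u$ be the mean of the entries of $u$. We first show that

$$L(u)\le(1-\gamma)C(u)+\gamma\bar u. \tag{B.1}$$

Let $\psi(s)=\ln(\frac1m\sum_je^{su_j})$, so that $\bar u=\psi'(0)$, $C=\psi'(\beta)$ and $L=\psi(\beta)/\beta$. Then

$$C-\bar u=\int_0^\beta\psi''(s)\,ds,\qquad\beta(C-L)=\int_0^\beta s\,\psi''(s)\,ds.$$

The derivatives $\psi''$ and $\psi'''$ are the second and third central moments of a $[0,1]$-valued variable. Hence $\psi''\ge0$ and $\psi'''+\psi''\ge0$. Integration by parts gives

$$0\le\int_0^\beta s(\beta-s)(\psi'''+\psi'')=\int_0^\beta\big(2s-\beta+s(\beta-s)\big)\psi''\le\int_0^\beta\big((\beta+2)s-\beta\big)\psi''.$$

This says that $(\beta+2)(C-L)\ge C-\bar u$, which is (B.1).

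Combining (B.1) with (A.1), where now $\alpha=1$, we obtain

$$(1-\gamma)R^{\rm choice}(T)\le\lambda\sum_j{\rm Reg}_j(x^*)-\gamma R^{\rm av}(T).$$

We finish with the self-bounding step of Zimmert and Seldin. Let $P_{tjx}=\Pr[x_{t,j}=x]$, so that $R^{\rm av}(T)=\frac1m\sum_{t,j,x}P_{tjx}\Delta_x$. Each $S_j$ plays a matrix game whose columns are the contents of the other slots. By Lemma 2.2, the right side above is at most

$$\sum_{t,j}\sum_{x\ne x^*}\Big(\lambda c_0\sqrt{\frac{P_{tjx}}t}-\frac{\gamma\Delta_x}mP_{tjx}\Big)\le\sum_{t,j}\sum_{x\ne x^*}\frac{\lambda^2c_0^2m}{4\gamma\Delta_xt}\le\frac{\lambda^2c_0^2m^2}{4\gamma}H(1+\ln T).$$

The theorem follows from $1-\gamma\ge1/2$ and $\lambda\le2/\beta$. ∎

## C Proof of Theorem 4.1

**Upper bound.** Let $D_t(x)=\sum_j\mathbb E[w_{t,j}(x)\mid\text{past}]$. The slots are filled independently, so

$$\Pr[y_t=x\mid\text{past}]=\pi_t(x)D_t(x).$$

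Hence $\hat D_t(x)=\mathbf 1\{y_t=x\}/\pi_t(x)$ is unbiased for $D_t(x)$, and $\langle\hat D_t,\pi_t\rangle=1$. Let $G=\max_x\mathbb E\sum_tD_t(x)$, attained at $z$. Then $\sum_j{\rm Reg}_j(x^*)\le G-T$.

Put $s=\eta/\sqrt{\pi_t(y_t)}\le1/2$. The update is well defined, since $\sqrt{\tilde\pi(y_t)}=\sqrt{\pi_t(y_t)}/(1-s)$. Moreover,

$$B(\pi_t,\tilde\pi)=\sqrt{\pi_t(y_t)}\,\frac{s^2}{1-s}\le\frac{2\eta^2}{\sqrt{\pi_t(y_t)}}.$$

The function $B$ is the Bregman divergence of $-2\sum_x\sqrt{\pi(x)}$. The three-point identity and the Pythagorean inequality give, for $\pi\in\Pi_T$,

$$\eta\langle\hat D_t,\pi-\pi_t\rangle\le B(\pi,\pi_t)-B(\pi,\pi_{t+1})+B(\pi_t,\tilde\pi).$$

We have $B(\pi,\pi_1)\le2\sqrt K$. By Cauchy–Schwarz and $\sum_x\pi_t(x)D_t(x)=1$,

$$\mathbb E\sum_t\pi_t(y_t)^{-1/2}=\mathbb E\sum_{t,x}\sqrt{\pi_t(x)}\,D_t(x)\le\mathbb E\sum_t\Big(\sum_xD_t(x)\Big)^{1/2}\le\sqrt{TKG}.$$

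Choose $\pi(x)=(1-K/T)\mathbf 1\{x=z\}+1/T$ and sum over $t$. This yields

$$(1-K/T)G-T\le4\sqrt{KT}+\sqrt{KG}.$$

Let $\kappa=\sqrt{K/T}\le1/2$. Using $\kappa^2\le\kappa/2$ and $\sqrt{KG}\le\kappa(T+G)/2$, we get $(1-\kappa)G\le(1+4.5\kappa)T$. Thus $G-T\le11\sqrt{KT}$. Now apply Theorem 3.1 with $\lambda\le2/\beta$.

**Lower bound.** We use the standard change-of-measure argument. Let $\varepsilon=\frac14\sqrt{K/T}\le\min\{1,\beta\}$. In population $P_0$ all utilities are zero. In $P_z$, arm $z$ instead has sure utility $\varepsilon/\beta$.

If $z$ fills a fraction $f$ of the menu, the KL divergence of the choice under $P_0$ from the choice under $P_z$ is

$$\ln\big(1+f(e^\varepsilon-1)\big)-f\varepsilon\le f\varepsilon^2.$$

The divergences of the full transcripts therefore sum over $z$ to at most $T\varepsilon^2$. Let $N_z$ count the rounds in which the chosen slot holds $z$. Pinsker's inequality gives

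$$\frac1K\sum_z\mathbb E_zN_z\le\frac TK+T\sqrt{\frac{T\varepsilon^2}{2K}}\le0.68\,T.$$

For some $z$, the regret $(\varepsilon/\beta)(T-\mathbb E_zN_z)$ is thus at least $0.08\sqrt{KT}/\beta$. ∎

## D Proof of Theorem 5.1

Fix a finite $X$. The *table* $\tau(P)$ of a population $P$ lists the choice probabilities of all slots on all menus. It is a finite vector and is affine in $P$.

**Lemma D.1.** *Let $\mathcal P$ be a nonempty class of populations closed under mixtures. There is $r>0$ with the following property. If $0<\delta<1$ and $P_1,\dots,P_n\in\mathcal P$ satisfy $\|\tau(P_i)-\tau(P_1)\|\le\delta r$, then there are $Q_i\in\mathcal P$ such that the populations $(1-\delta)P_i+\delta Q_i$ are indistinguishable.*

*Proof.* The convex set $\tau(\mathcal P)$ has a relative interior point $\tau^\circ$. Choose $r$ so that $\tau(\mathcal P)$ contains every point of its affine hull within distance $r$ of $\tau^\circ$. We can then choose $Q_i$ with

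$$\tau(Q_i)=\tau^\circ+\frac{1-\delta}\delta\big(\tau(P_1)-\tau(P_i)\big).$$

Every mixture has the table $(1-\delta)\tau(P_1)+\delta\tau^\circ$. ∎

Fix $v\in(0,1]$ and let $q\to0$. Implied constants below may depend on everything except $q$, $T$ and the algorithm. Consider a single user with two kinds of arms, and attach numbers $c_x,e_x$ to each arm.

- A *sure arm of level $c$* has utility $qc$. Put $c_x=e_x=c$.
- A *lottery* has utility $v$ with probability $q$, and zero otherwise. Put $c_x=g(\beta v)/\beta$ and $e_x=mve^{\beta v}/(e^{\beta v}+m-1)\le m$.

**Lemma D.2.** *On every menu $(x_1,\dots,x_m)$,*

$$\Pr[b=j]=\frac1m+\frac{\beta q}m\Big(c_{x_j}-\frac1m\sum_kc_{x_k}\Big)+O(q^2),\qquad\mathbb EU^{\rm choice}=\frac qm\sum_je_{x_j}+O(q^2).$$

*Proof.* Two or more lotteries pay with probability $O(q^2)$. If none pays, all utilities are $O(q)$. In that case $p_j=\frac1m+\frac\beta m(u_j-\bar u)+O(q^2)$ and $C(u)=\bar u+O(q^2)$.

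A given lottery slot $k$ is the only one to pay with probability $q+O(q^2)$. In that case

$$p_j=\frac1m+\frac{g(\beta v)}m\Big(\mathbf 1\{j=k\}-\frac1m\Big)+O(q),\qquad C(u)=\frac{e_{x_k}}m+O(q).$$

Adding these contributions proves both formulas. ∎

Replacing lotteries by sure arms of level $c=g(\beta v)/\beta$ therefore changes the table by $O(q^2)$. Lemma D.1 removes this difference with $\delta=O(q^2)$. Doing so changes each mean utility, and each menu's expected utility, by $O(q^2)$. We call this step *equalizing*. After it, the transcript of any algorithm has the same law under all the populations involved.

**Part (a).** Take $v=1$. In $P_z$, let arm $z$ be a lottery and let all other arms be sure of level $c=g(\beta)/\beta$. Equalize these $K$ populations within the class of all populations.

Some arm $z$ occupies at most $mT/K$ slots in expectation. Under the corresponding population, Lemma D.2 bounds the algorithm's utility per round by $q(c+m/K)+O(q^2)$. On the other hand $\mu^*\ge q-O(q^2)$, and the menu $(z,\dots,z)$ gives

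$${\rm OPT}\ge q\,\frac{me^\beta}{e^\beta+m-1}-O(q^2)=\frac{qc\beta}{1-e^{-\beta}}-O(q^2).$$

Choose $K$ large and then $q$ small.

**Part (b).** Take $v=1$, so that $c<1$, and fix $c'\in(c,1)$. Let arm $y$ be sure of level $c'$. Let all other arms be lotteries in $P_A$, and sure of level $c$ in $P_B$. Equalize within the class of populations in which $y$ is sure for every user. The menu $(y,\dots,y)$ then earns exactly $\mu(y)$.

For small fixed $q$, Lemma D.2 provides $\zeta\in(0,1]$ with the following properties. Under $P_B$, the menu $(y,\dots,y)$ has regret zero and every other menu has regret at least $\zeta$. Under $P_A$, it has regret at least $\zeta$, and every other menu trivially has regret at least $-1$.

Let $N$ be the expected number of rounds in which another menu is displayed. The two regrets satisfy

$$R_B\ge\zeta N,\qquad R_A\ge\zeta T-2N. \tag{D.1}$$

One of them is at least $\zeta^2T/3$.

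**Part (c).** The equation $g(d)=d$ has at most two solutions, so we can choose $v$ with $c\ne v$. Repeat the construction of (b) with $c'$ strictly between $c$ and $v$. For small $q$, arm $y$ is the unique best arm in one population and the unique worst in the other. The two gaps of any arm thus sum to at least some $\zeta>0$. The two values of $R^{\rm av}(T)$ then sum to at least $\zeta T$. ∎

## E Extension to More General Models

### E.1 Position bias

Suppose that slot $j$ is chosen with probability proportional to $a_je^{\beta u_j}$. The weights $a_j>0$ are unknown and sum to one. Let $n=1/\max_ja_j$.

**Theorem E.1.** *If $0<\beta\le n-2$, then Algorithm 1 satisfies*

$$R^{\rm choice}(T)\le\sum_j\frac{{\rm Reg}_j(x^*)}{\beta(1-a_j)}.$$

*Proof.* Let $W=\sum_ja_je^{\beta u_j}$, $p_j=a_je^{\beta u_j}/W$ and $r=e^{\beta v}/W\le e^{n-2}$. Since $\beta C=\ln W+{\rm KL}(p\|a)$, we have $\beta(v-C)\le\ln r$. As in Appendix A, it suffices to prove

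$$S:=\sum_j\frac1{1-a_j}\Big(\frac{a_jr}{s_j}-p_j\Big)\ge\ln r,\qquad\text{where }s_j=a_jr+1-p_j.$$

The $j$th bracket equals $(1-a_j)(s_j-1)+a_j(r/s_j+s_j-r-1)$. Put $t=\sqrt r$. We have $\sum_j(s_j-1)=r-1$ and $r/s_j+s_j\ge2t$, so

$$S\ge r-1-\frac n{n-1}(t-1)^2=2(t-1)-\frac{(t-1)^2}{n-1}.$$

The last expression minus $2\ln t$ vanishes at $t=1$ and has derivative $2(t-1)(\frac1t-\frac1{n-1})$. This proves the claim for $r\le(n-1)^2$. When $n\le3$, that range covers all $r\le e^{n-2}$.

Now let $n\ge3$ and $r\ge(n-1)^2$. Then $(ar+1)(1-a)$ is increasing in $a$ on $[0,1/n]$. Using $s_j\le a_jr+1$, we get

$$S\ge\frac n{n-1}\Big(\frac{nr}{r+n}-1\Big)\ge n-\frac{n^3}{(n-1)(n^2-n+1)}\ge n-2\ge\ln r.$$

The third inequality is equivalent to $n(n-2)^2\ge2$. ∎

### E.2 Other links

Suppose that the user maximizes $\beta u_j+\xi_j$, where the $\xi_j$ are i.i.d. with distribution function $F$. Assume that the density $f$ is positive and log-concave, with a bounded continuous derivative. Assume also that $\rho=f/F$ is log-concave. Gumbel, logistic and Gaussian noise all qualify. For the Gaussian, $(\ln\rho)''(z)=-{\rm Var}(\xi\mid\xi\le z)$.

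Let $Y$ be the maximum of $m-1$ noise variables, and put $a=\mathbb Ef(Y)$.

**Theorem E.2.** *For every such $F$ and every $\beta$ there is $m_0$, independent of $X$, $T$ and the population, such that for $m\ge m_0$ Algorithm 1 satisfies*

$$R^{\rm choice}(T)\le\frac1{\beta ma}\sum_j{\rm Reg}_j(x^*).$$

*Proof.* Translate the noise so that $0$ is a mode of $f$. Positive constants $c_i$ depend only on $F$ and $\beta$. Let $h_j=\beta(u_j-v)$, let $J$ be the chosen slot, and let $D=\sum_jp_j(v,u_{-j})$. As in Appendix A, it suffices to prove

$$\Phi:=\mathbb Eh_J+\frac{D-1}{ma}\ge0.$$

*Step 1: reduction to a monotone shift.* Let $G(z)=\prod_jF(z-h_j)^{1/m}$, and define $d(z)\in[-\beta,\beta]$ by $G(z-d(z))=F(z)$. Put $\Lambda=-\ln F$ and $z_j=z-d(z)-h_j$. The definition and its derivative read

$$\frac1m\sum_j\Lambda(z_j)=\Lambda(z),\qquad(1-d'(z))\,\frac1m\sum_j\rho(z_j)=\rho(z).$$

The function $\rho$ is concave as a function of $\Lambda$, because its slope $-\rho'/\rho$ is nondecreasing in $z$ while $\Lambda$ decreases. Jensen's inequality gives $\frac1m\sum_j\rho(z_j)\le\rho(z)$. Hence $d$ is nonincreasing.

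If $Z$ has distribution function $F^i$, then $Z-d(Z)$ has distribution function $G^i$. Since $h_J\ge\max_j(h_j+\xi_j)-\max_j\xi_j$, we obtain $\mathbb Eh_J\ge-\int d(z)\,dF^m(z)$. By the AM–GM inequality,

$$D=\int\sum_j\prod_{i\ne j}F(z-h_i)\,dF(z)\ge m\int G^{m-1}dF=m\,\mathbb E\big[1-F(Y-d(Y))\big].$$

Also $m\,\mathbb E[1-F(Y)]=1$. With $\bar\rho=ma/(m-1)$, these facts combine to give

$$\Phi\ge\int k(z,d(z))\,dF^m(z),\qquad k(z,d)=\frac{F(z)-F(z-d)}{\bar\rho F(z)}-d.$$

By bounded convergence, $\bar\rho\to0$ as $m\to\infty$.

*Step 2: constant shifts.* Put

$$\bar k(t)=\int k(z,t)\,dF^m(z)=\frac{\mathbb E[F(Y)-F(Y-t)]}a-t.$$

Then $\bar k(0)=\bar k'(0)=0$. By log-concavity, $-f'\ge c_1f$ on some half-line $[z_1,\infty)$. So for $|t|\le\beta$,

$$a\bar k''(t)=-\mathbb Ef'(Y-t)\ge c_1\mathbb Ef(Y-t)-c_2F(z_1+\beta)^{m-1}.$$

For large $m$ the last term is at most half the preceding one, because

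$$\mathbb Ef(Y-t)\ge c_3\big(F(z_1+\beta+1)^{m-1}-F(z_1+\beta)^{m-1}\big).$$

Thus $\bar k''\ge\frac{c_1}2(\bar k'+1)>0$ on $[-\beta,\beta]$. It follows that $\bar k(t)\ge c_1t_+^2/4$ there, where $t_+=\max\{t,0\}$.

*Step 3: comparison with a constant shift.* We have $\partial_dk=f(z-d)/(\bar\rho F(z))-1$. For $z\ge\beta$ and $|d|\le\beta$, this is nonincreasing in $z$ and nondecreasing in $d$. Once $\bar\rho<f(2\beta)$, continuity gives $z^*>\beta$ with $\partial_dk(z^*,d(z^*))=0$. Put $t=d(z^*)$.

For $z\ge z^*$, the derivative is nonpositive on $[d(z),t]$. For $\beta\le z\le z^*$, it is nonnegative on $[t,d(z)]$. In both cases $k(z,d(z))\ge k(z,t)$.

For $z<\beta$, write $d=d(z)\ge t$. Since $F$ is log-concave, $\rho$ is nonincreasing, and so

$$F(z-t)-F(z-d)\ge F(z-t)\big(1-e^{-\rho(2\beta)(d-t)}\big)\ge c_4F(z-t)(d-t).$$

Take $m$ large enough that $\bar\rho\le c_4/e$. Then $k(z,d)\ge k(z,t)$ unless $\Lambda(z-t)-\Lambda(z)>1$, which requires $t>0$. Even then, $k(z,d)\ge k(z,t)-2\beta$.

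The function $\Lambda(z)=\int_z^\infty\rho$ is log-concave, so $\rho/\Lambda$ is bounded on $(-\infty,\beta]$. Hence $\Lambda(z-t)-\Lambda(z)\le c_5t\Lambda(z)$ there. The exceptional $z$ therefore satisfy $\Lambda(z)>1/(c_5t)$. Their $F^m$-measure is at most $e^{-m/(c_5t)}\le(c_5t/m)^2$. Altogether,

$$\Phi\ge\Big(\frac{c_1}4-\frac{2\beta c_5^2}{m^2}\Big)t_+^2,$$

which is nonnegative for large $m$. ∎

### E.3 Richer feedback

We return to the logit link. Let the learner display menus of any size up to $m$ and observe a full Plackett–Luce ranking, obtained by applying (1.1) repeatedly without replacement. The reward is the utility of the top-ranked item.

**Theorem E.3.** *If $\beta>420\,m\ln m$, then every algorithm has linear worst-case choice regret in this model, even with two arms that are sure for every user.*

*Proof.* Call the arms $x$ and $y$. For a user, let $d=\beta(u(x)-u(y))$ and $t=e^{-d}$. Put $N=m^2$ and

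$$Q(t)=\prod_{i,j\ge1,\ i+j\le m}(1+jt/i).$$

A ranking step with $i\ge1$ copies of $x$ and $j\ge1$ copies of $y$ remaining contributes $1/(i+jt)$ or $t/(i+jt)$. Each pair $(i,j)$ occurs at most once, and the other steps contribute constants. So every ranking probability has the form $f(t)/Q(t)$ for a polynomial $f$ of degree at most $N$. On $[0,m^{-3}]$ we have $1\le Q\le2$.

Let $t_0,\dots,t_N$ be the Chebyshev extreme points of $[m^{-7},m^{-3}]$, with Lagrange polynomials $\ell_k$. Let $t_*=e^{-\beta}<m^{-7}$. The values $\ell_k(t_*)$ alternate in sign. Hence $\sum_k|\ell_k(t_*)|$ is the absolute value of the degree-$N$ Chebyshev polynomial at a point of modulus at most $(N^2+1)/(N^2-1)$. It is therefore at most $\big(\frac{N+1}{N-1}\big)^N\le9$.

With $c_k=\ell_k(t_*)Q(t_k)/Q(t_*)$, interpolation gives

$$\frac{f(t_*)}{Q(t_*)}=\sum_kc_k\frac{f(t_k)}{Q(t_k)},\qquad\sum_k|c_k|\le18.$$

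Taking $f=Q$ shows that $\sum_kc_k=1$. Write $c_k^\pm$ for the positive and negative parts, and let $S=\sum_kc_k^+\le10$. The probability measures

$$\nu_A=\frac1S\Big(\delta_{t_*}+\sum_kc_k^-\delta_{t_k}\Big),\qquad\nu_B=\frac1S\sum_kc_k^+\delta_{t_k}$$

then produce the same ranking distribution on every menu.

Let $q=1/(42\,m\ln m)$. In population $P_A$ (respectively $P_B$), a fraction $q$ of the users have $u(y)=0$ and $t\sim\nu_A$ (respectively $\nu_B$). The rest have $u(x)=0$ and $u(y)=1/\beta$. These remaining users choose $x$ with probability at least $1/(em)$ from any menu that contains it.

Under $P_B$, the utility of a menu containing $x$, minus $\mu(y)$, is at most

$$\frac1\beta\Big(7q\ln m-\frac{1-q}{em}\Big)<0.$$

In particular $y$ is the best arm. Under $P_A$ we have $\beta(\mu(x)-\mu(y))\ge q\beta/10-1>0$. Menus containing only $y$ earn exactly $\mu(y)$ in both populations. Thus (D.1) holds for some $\zeta>0$, now counting the rounds in which $x$ is displayed, and linear regret follows. ∎
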